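# Pruning Provably Beats Training from Scratch: A Sharp Width Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye et al. (2020a) asked whether a network pruned from a large trained model provably outperforms a network of the same size trained directly by gradient descent. Existing answers compare two upper bounds. We prove a separation on a standard single-index problem. The inputs are Gaussian in $\mathbb R^d$, the label is $(e^\top x)^2-2$, and both layers of a network with quadratic activation are trained by gradient flow from Gaussian initialization. There is a sharp threshold at width $n^*=d/(2\log d)$. Below it, training never explains more than a vanishing fraction of the label variance, however long it runs. Above it, up to width $d^{3/2}$, training succeeds in time $O(d)$, and greedy forward selection then finds $k$ neurons that explain a fraction $1-14/k-o(1)$. Lucky initialization of a small subnetwork cannot account for this. Just above the threshold, deleting any 1% of the neurons before training makes training fail, while after training all but a constant number can be deleted. When the output layer starts at zero, small networks also fail for every choice of initialization scale, learning-rate schedules and weight decay.

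## 1 Introduction

Small neural networks are often obtained by training a large network and removing most of it. This is wasteful unless the small network could not have been trained directly.

Ye et al. (2020a) made this issue one of their Subnetwork Problems. They showed that greedy forward selection finds $n$ neurons with loss $O(1/n^2)$ under an interior-point condition, and compared this with the mean field bound of order $1/n$ for direct training (Mei et al., 2018). Ye et al. (2020b) improved the pruning rate to an exponential one. Both sides of these comparisons are upper bounds, so they allow direct training to be as good as pruning, or better. The following questions remain.

**The Separation Problems:** *Is there a natural task on which pruning produces an accurate small network, while gradient training of a small network fails even with unlimited data and time? How much wider must the trained network be than the pruned one? Does width only serve to supply a well-initialized subnetwork?*

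We answer these questions for phase retrieval with shifted labels, $y=(e^\top x)^2-2$.

**Pruning Beats Direct Training.** The best constant predictor has loss $1$. Greedy selection from a trained wide network gives $k$ neurons with loss at most $14/k+o(1)$, which is optimal up to a constant factor. Direct training of $k$ neurons has loss at least $1-o(1)$ at all times.

**Training Width vs. Final Width.** Direct training fails at every width up to $(1-\varepsilon)d/(2\log d)$ and succeeds at width $(1+\varepsilon)d/(2\log d)$. The width needed for training is thus nearly linear in $d$, while the width needed afterwards is independent of $d$.

**Inherited Weights vs. Winning Tickets.** The lower bound holds simultaneously for all sufficiently small sets of neurons of the initial wide network. Neither retraining from a new initialization (Liu et al., 2019) nor resetting selected neurons to their initial values (Frankle & Carbin, 2019) can replace the trained weights.

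**Notation.** We write $[N]=\{1,\dots,N\}$, and $\operatorname{avg}$ for the average over neurons. The norm $\|\cdot\|$ is the Euclidean, operator or $L^2$ norm. All limits are as $d\to\infty$, and "with high probability" means with probability $1-o(1)$. The numbers $\varepsilon,\delta\in(0,1/2)$ are fixed, and constants $C$ may depend on them.

## 2 Problem and Method

Let $x\sim\mathcal N(0,I_d)$ and $y=(e^\top x)^2-2$, where $e$ is an unknown unit vector. A network of width $n$ and its loss are
$$f(x)=\frac1n\sum_{i=1}^n b_i\Big(\frac{a_i^\top x}{\sqrt d}\Big)^2,\qquad \mathcal L[f]=\tfrac12\,\mathbb E\,(f(x)-y)^2 .$$
Since $\operatorname{Var}y=2$, the loss is the fraction of label variance left unexplained.

We train both layers with the gradient dynamics of Ye et al. (2020a):
$$\dot a_i=-n\nabla_{a_i}\mathcal L,\qquad \dot b_i=-n\nabla_{b_i}\mathcal L,\qquad a_i(0)\sim\mathcal N(0,I_d),\quad b_i(0)=\beta\xi_i,\quad \xi_i\sim\mathcal N(0,1).\tag{1}$$
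All initial variables are independent, and $\beta\in[0,1]$. The choice $\beta=1$ makes every weight standard Gaussian, and $\beta=0$ starts the output layer at zero.

Given $N$ initial neurons and a nonempty set $S\subseteq[N]$, *training $S$ in isolation* means running (1) on these neurons alone, with $n=|S|$. The case $S=[N]$ is training from scratch.

To prune a trained network, we first bring its neurons to a common size, keeping their directions and signs:
$$\phi_i(x)=3\operatorname{sign}(b_i)\,(a_i^\top x)^2/\|a_i\|^2 .$$
We then apply the greedy forward selection rule of Ye et al. (2020a), with repetitions allowed:
$$i_k\in\arg\min_{i\in[N]}\mathcal L\Big[\frac{\phi_{i_1}+\dots+\phi_{i_{k-1}}+\phi_i}{k}\Big],\qquad f_k=\frac1k\sum_{l\le k}\phi_{i_l}.\tag{2}$$

## 3 Theoretical Analysis

Put $n^*=d/(2\log d)$. We prove three things.

*i) Below width $n^*$, gradient flow never improves on the constant predictor by more than $o(1)$.*

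*ii) Above width $n^*$, it learns the target, and the result can be pruned to constant size.*

*iii) With a zero-initialized output layer, tuning does not rescue small networks.*

The proofs are in Appendix A.

### 3.1 Direct Training Below the Threshold

**Theorem 1 (Narrow Networks Fail Forever).** *Let $N\le d$. With high probability, every $S\subseteq[N]$ with $|S|\le(1-\varepsilon)n^*$, trained in isolation, satisfies*
$$\inf_{t\ge0}\mathcal L(t)\ge1-o(1).$$
*For $N\le d^2$, the same holds for all $S$ with $|S|\le n_d$, where $n_d=o(n^*)$ is any given sequence.*

### 3.2 Pruning Above the Threshold

**Theorem 2 (Wide Networks Learn and Can Be Pruned).** *Let $(1+\varepsilon)n^*\le N\le d^{3/2}$, and train all $N$ neurons. With high probability, the loss reaches $\delta$ in time $O(d)$. If (2) is applied at the first such time, then*
$$\mathcal L[f_k]\le \frac{14}{k}+d^{-1/5}\qquad\text{for all }k\ge1 .$$

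**Remark.** Every network with $k$ neurons has loss at least $4/(k+3)$; see Appendix A.1. So for $k\le d^{1/5}$ the pruned network is within a constant factor of the best network of its size. No finetuning is needed.

### 3.3 Pruning at Initialization

Theorems 1 and 2 both apply at $N=\lceil(1+\varepsilon)n^*\rceil$, and $(1-2\varepsilon)N\le(1-\varepsilon)n^*$ for large $d$. This gives the following.

**Corollary 3 (No Winning Ticket).** *At this width, with high probability, the trained network can be pruned to $k$ neurons with loss at most $14/k+o(1)$. Yet every set of at most $(1-2\varepsilon)N$ of its initial neurons, trained in isolation, has loss at least $1-o(1)$ forever.*

The set may be chosen with knowledge of $e$ and of the whole training run.

### 3.4 Other Hyperparameters

**Theorem 4 (Tuning Does Not Help).** *Let $\beta=0$ and $N\le d^2$. With high probability, the following holds for all $S\subseteq[N]$. Multiply the initial inner weights by any positive constant, and replace the factor $1/n$ in $f$ by any positive constant. Then gradient flow on $S$ has $\mathcal L(t)\ge1$ for all $t$ in each of these cases.*

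*(a) $|S|\le\log d$, and each $a_i$ and each $b_i$ has its own learning rate and weight decay, given by arbitrary nonnegative, measurable, locally bounded functions of time.*

*(b) $|S|\le d^{0.49}$, each layer has an arbitrary positive constant learning rate, and there is no weight decay.*

### 3.5 Further Discussion

Here is the heuristic behind the threshold. The output weights move faster than the inner directions, and they first fit the mean label $-1$. A network with $n$ nearly orthogonal neurons pays a variance of order $1/n$ for this, so it underfits the mean by about $2/n$. The remaining error pushes every $b_i$ down. The signal pushes $b_i$ up with force $2\alpha_i^2$, where $\alpha_i$ is the cosine between $a_i$ and $e$. The balance is
$$b_i\approx-1+n\alpha_i^2 .$$
Negative neurons turn away from $e$, and positive neurons turn towards it. Since $\max_i\alpha_i^2\approx2\log d/d$, a neuron stays positive only if $n>n^*$. The many neurons that are later pruned are needed to fit the mean accurately enough for a few others to learn the signal. In this way the $1/n$ term of the mean field bound determines where training ends up.

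Our results concern neuron pruning, population gradient flow and networks without biases. The quadratic activation does not satisfy the boundedness assumption of Ye et al. (2020a), and we make no claim for other activations. The mechanism needs a negative label mean and output weights that can change sign. It does not apply to centered labels, or to initializations with $2b_i^2>\|a_i\|^2$, which lock the signs.

## 4 Related Works

**Guarantees for Pruning.** Ye et al. (2020a,b) bound the loss of greedy pruning, and Wolfe et al. (2021) study how much pre-training it requires. These works give no lower bound for direct training. Our analysis of rule (2) is the averaging argument of Jones (1992) and Barron (1993). Our contribution is the analysis of training on both sides of the threshold.

**Lottery Tickets.** Malach et al. (2020) show that random networks contain accurate weight-pruned subnetworks. Wang et al. (2025) compress networks with neurons of fixed dimension while preserving the training dynamics. Kumar et al. (2024) show that robust interpolation by sparse networks needs strongly data-dependent masks, which is an obstacle to finding tickets. Corollary 3 concerns their existence. Closest in spirit are Gadhikar & Burkholz (2024) and Gadhikar et al. (2025). For a single hidden neuron, they show that extra input weights allow a sign flip that sparse training misses. There, sparse training still succeeds for a constant fraction of initializations.

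**Benefits of Width.** Narrow networks can have bad local minima (Safran & Shamir, 2018). Venturi et al. (2019) construct spurious valleys from wrongly signed output weights, and our trap is of this kind. We show that randomly initialized training enters it, and we find the width at which this stops. Safran et al. (2022) prove that over-parameterization by a constant factor is necessary in a univariate problem. Huang et al. (2026) relate width to interference between tasks. Convergence results for quadratic networks (Sarao Mannelli et al., 2020; Martin et al., 2024) fix the output weights, and those of Dana et al. (2025) for narrow ReLU networks lock their signs.

**Training Dynamics.** We use a conservation law of the type in Du et al. (2018). Separation of time scales between the layers was studied by Berthier et al. (2023). The rapid growth of a few well-aligned components also appears in tensor decomposition (Ge et al., 2021).

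## 5 Conclusion

On a Gaussian single-index problem, training a wide network and pruning it yields an accurate network of constant size, while direct training fails up to width $(1-\varepsilon)d/(2\log d)$. The small network has to inherit trained weights, because no small set of the initial neurons can be trained alone.

## A Proofs

We work on the events of Lemmas 5 and 6 in Appendix B, with $d$ large. The arguments are then deterministic, and the error terms are uniform over neurons, subsets and time.

### A.1 Equations of Motion

Put $w_i=a_i/\sqrt d$, $\rho_i=\|w_i\|^2$, $v_i=w_i/\|w_i\|$ and $\alpha_i=e^\top v_i$. Let $\Delta_{ij}=v_i^\top v_j$ for $i\ne j$, and $\Delta_{ii}=0$. Define
$$X=\operatorname{avg}(b_iw_iw_i^\top),\qquad s=1+\operatorname{tr}X,\qquad\lambda=e^\top Xe,\qquad G=-sI+2(ee^\top-X).$$
The formula for Gaussian fourth moments gives
$$\mathcal L=\tfrac12s^2+\|X-ee^\top\|_F^2\ \ge\ (1-\lambda)^2 .\tag{3}$$
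With $k$ neurons, $X-ee^\top$ has rank at most $k+1$ and trace $s-2$. Hence $\mathcal L\ge s^2/2+(s-2)^2/(k+1)\ge4/(k+3)$.

The flow (1) reads
$$\dot b_i=w_i^\top Gw_i,\qquad \dot w_i=\frac{2b_i}{d}Gw_i,\qquad \dot v_i=\frac{4b_i}{d}(I-v_iv_i^\top)(ee^\top-X)v_i .\tag{4}$$
It exists for all time, being the gradient flow of a nonnegative smooth function. By (4),
$$\rho_i-2b_i^2/d\ \text{ is constant},\qquad \tfrac{d}{dt}(b_i\rho_i)=\kappa_i\dot b_i,\quad\text{where }\kappa_i=\rho_i+4b_i^2/d .\tag{5}$$

### A.2 Proof of Theorem 1

Fix $S$, and let $n=|S|$, $\gamma=2/n$ and $h=n/(n+2)\in[1/3,1)$. By Lemma 5, there is $r=o(1)$ such that initially $\|\Delta\|,\|\alpha\|_2\le r$ and $(n+2)\|\alpha\|_\infty^2\le1-\varepsilon/2$. Consider the maximal time interval on which
$$\|b\|_\infty\le\log d,\qquad\|\Delta\|\le2r,\qquad\|\alpha\|_2\le2r,\qquad(n+2)\|\alpha\|_\infty^2\le1-\varepsilon/4 .\tag{6}$$
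We improve each bound strictly, which shows that the interval is $[0,\infty)$.

**Step 1: the output weights become negative.** By (5) and (6), $\rho_i$ and $\kappa_i$ are $1+O(d^{-0.49})$. Put $z_i=-b_i\rho_i$, so that $s=1-\operatorname{avg}z_i$. Then
$$\dot z_i=\kappa_i\rho_i\Big[s-\gamma z_i-2\alpha_i^2-\gamma\sum_j\Delta_{ij}^2z_j\Big].$$
Averaging gives $\dot s=-(1+o(1))s+O(\gamma\log d)$, so $|s|\le C(e^{-t/2}+\gamma)\log d$. With $M=\mathbf 1\mathbf 1^\top/n+\gamma I$, we obtain
$$\dot z=-M(z-h\mathbf 1)-2(\alpha_i^2)_i+\mathrm{err},\qquad\|\mathrm{err}\|_\infty\le4r^2\gamma\|z\|_\infty+d^{-1/4}(e^{-t/2}+\gamma).$$

For any vector $q$, we have $(e^{-tM}q)_i=e^{-\gamma t}\big(q_i-(1-e^{-t})\operatorname{avg}q_j\big)$. This is at most $2e^{-\gamma t}\|q\|_\infty$ in absolute value, and at most $e^{-\gamma t}\|q\|_\infty$ if $q\ge0$. Duhamel's formula gives $\|z-h\mathbf 1\|_\infty\le J_1+J_2$, where
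$$J_1(t)=2\int_0^te^{-\gamma(t-t')}\|\alpha\|_\infty^2\,dt'\le(1-\varepsilon/4)h,$$
$$J_2(t)=2e^{-\gamma t}\|z(0)-h\mathbf 1\|_\infty+2\int_0^te^{-\gamma(t-t')}\|\mathrm{err}\|_\infty\,dt' .$$
Since $\|z\|_\infty\le2+J_2$, we have $\dot J_2\le-\gamma J_2/2+o(\gamma)+2d^{-1/4}e^{-t/2}$. Hence, with $g(t)=C\sqrt{\log d}\,e^{-\gamma t/2}$,
$$|z_i-h|\le J_1+g+o(1),\qquad z_i\ge\varepsilon/13-g .\tag{7}$$
This improves the first bound in (6). Because $n\le n^*$,
$$\int_0^\infty g\,dt=O(n\sqrt{\log d})=o(d),\qquad\int_0^\infty g^2\,dt=O(n\log d)=O(d).\tag{8}$$

**Step 2: the neurons turn away from $e$.** Let $V$ have columns $v_i$, and let $Z=\operatorname{diag}(z_i)$ and $\Omega=\operatorname{diag}(4z_i/(d\rho_i))$. By (4),
$$\dot V=-(e\alpha^\top+VW^\top)\Omega,\qquad W=-\operatorname{diag}(\alpha_i^2)+\tfrac1n\big(\Delta Z-\operatorname{diag}(\Delta Z\Delta)\big).\tag{9}$$
Thus $\dot\alpha=-\Omega(I+W)\alpha$. The matrix $W$ has norm $o(1)(1+g)$ on both $\ell_2$ and $\ell_\infty$; for the latter, each row of $\Delta$ has $\ell_1$ norm at most $\sqrt n\|\Delta\|$. By (7), in either norm,
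$$\frac{d}{dt}\|\alpha\|\le\frac1d\Big(-\frac\varepsilon5+Cg+o(1)g^2\Big)\|\alpha\| .$$
By (8), $\|\alpha(t)\|\le(1+o(1))\|\alpha(0)\|e^{-\varepsilon t/(5d)}$. This improves the last two bounds in (6). It also gives
$$\int(1+g)\|\alpha\|_2^2\,dt\le Cr^2d,\qquad\int J_1\,dt\le Cr^2nd .\tag{10}$$

**Step 3: the neurons stay nearly orthogonal.** Since $V^\top V=I+\Delta$, equation (9) gives, in operator norm,
$$\dot\Delta=-\tfrac1n(Z\Delta\Omega+\Omega\Delta Z)+O\Big(\|\Omega\|\big(\|\alpha\|_2^2+\|Z\|\|\Delta\|^2/n\big)\Big).$$
By (7), both $Z$ and $d\Omega/4$ equal $hI+O(J_1+g)+o(1)$. Therefore
$$\frac d{dt}\|\Delta\|\le\frac{-8h^2+o(1)+C(J_1+g+g^2)}{nd}\|\Delta\|+\frac{C(1+g)}d\|\alpha\|_2^2 .$$
Gronwall's inequality with (8) and (10) yields $\|\Delta\|\le(1+o(1))(r+Cr^2)<2r$.

So (6) and (7) hold for all time. Finally,
$$\lambda=-\operatorname{avg}(z_i\alpha_i^2)\le g\|\alpha\|_\infty^2=O\big((\log d)^{3/2}/d\big),$$
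and (3) completes the proof. ∎

### A.3 Proof of Theorem 2

We use the time $\tau=t/d$, and primes denote derivatives in $\tau$. Write $w_i=u_ie/\sqrt d+p_i$ with $p_i\perp e$, and put
$$\psi=d\cdot s,\qquad\zeta=\operatorname{avg}(b_iu_ip_i),\qquad Q=d\operatorname{avg}(b_ip_ip_i^\top).$$
Then $\lambda=\operatorname{avg}(b_iu_i^2)/d$. With $R_i=2(1-\lambda)u_i^2-4u_i\zeta^\top p_i-2p_i^\top Qp_i$, equations (4) and (5) become
$$\begin{aligned}
u_i'&=(4(1-\lambda)-2s)b_iu_i-4b_i\zeta^\top p_i, & b_i'&=R_i-\psi\rho_i,\\
p_i'&=-\tfrac{b_i}{d}\,(2\psi p_i+4Qp_i+4u_i\zeta), & \psi'&=d\operatorname{avg}(\kappa_iR_i)-d\,\psi\operatorname{avg}(\kappa_i\rho_i).
\end{aligned}\tag{11}$$
Since $\mathcal L\le\mathcal L(0)\le2$, we always have $|s|\le2$ and $|1-\lambda|\le2$.

Let $\Lambda=\log N$ and $\Gamma=2d/N$. The assumption $N\ge(1+\varepsilon)n^*$ implies
$$\Gamma\le(4-2\varepsilon)\Lambda .\tag{12}$$
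Define
$$K(\tau)=\frac{1-e^{-\Gamma\tau}}{\Gamma},\qquad T(\ell)=\frac{\Gamma+\sqrt\ell}{\ell},\qquad U(\tau)=\max_{\sigma\le\tau}\max_iu_i(\sigma)^2 .$$
Note that $T(\Lambda)\le5$, and $T(A\ell)\le T(\ell)/\sqrt A$ for $A\ge1$. Lemma 7 collects the estimates on $K$ used below.

Let $D=d^{\epsilon_0}$ for a sufficiently small absolute constant $\epsilon_0$. The notation $O^*(\cdot)$ hides a factor $D^{m}$, where $m$ is an absolute constant independent of $\epsilon_0$. By Lemma 6, we can fix $\nu<1$ so close to $1$ that
$$H=\{i:u_i(0)^2+\xi_i^2>2\nu^6\Lambda\}$$
has at most $D$ elements. We call the remaining neurons the *bulk*.

#### A.3.1 First stage: a few neurons escape

Fix a constant $A$ that is large in terms of $\nu$, and put $C_1=1+\varepsilon^{-1}\log A$. Let $[0,\tau_1]$ be the maximal interval on which
$$U\le d^{1/10},\qquad\tau\le C_1T(\Lambda),\qquad u_i^2\le A\Lambda\ \text{ in the bulk},\tag{13}$$
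$$\operatorname{avg}u_i^2\le\Lambda^{1/4},\quad(\operatorname{avg}b_i^2)^{1/2}\le\Lambda^{1/4},\quad|b_i|\le d^{1/9},\quad\|p_i-p_i(0)\|\le d^{-2/3},\tag{14}$$
with all inequalities strict before $\tau_1$. We show that the stage ends with $U(\tau_1)=d^{1/10}$.

**Step 1: a scalar equation for each neuron.** The last bound in (14) preserves Lemma 6(a), up to constants. Hence
$$\rho_i,\kappa_i=1+O(d^{-0.49}),\qquad\|Q\|\le d^{1/8},\qquad\|\zeta\|\le d^{-0.4},\qquad|\lambda|\le d^{-0.8}.$$
In $2p_i^\top Qp_i$, the term $j=i$ is $\Gamma b_i+o(1)$. The other terms sum to $O(\Lambda^{1/4})$, by Cauchy–Schwarz and Lemma 6(a). So
$$R_i=2u_i^2-\Gamma b_i+O(\Lambda^{1/4}).$$
The equation for $\psi$ now gives $|\psi|\le2de^{-d\tau/2}+\Lambda^2$. Writing $\bar b=\operatorname{avg}b_i$, we have $\bar b=s-1+o(1)$ and
$$(b_i-\bar b)'=2u_i^2-\Gamma(b_i-\bar b)+O(\Lambda^{1/4}+d^{-0.49}|\psi|).$$
Since $K(\tau)=O(\Lambda^{-1/2})$ and $\bar b(0)=o(1)$, integration gives
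$$b_i(\tau)=-1+b_i(0)e^{-\Gamma\tau}+2\int_0^\tau e^{-\Gamma(\tau-\sigma)}u_i(\sigma)^2d\sigma+O(e^{-d\tau/2})+o(1).\tag{15}$$
Put $F_i(\tau)=4\int_0^\tau b_i$. Then
$$F_i(\tau)=-4\tau+4b_i(0)K(\tau)+8\int_0^\tau K(\tau-\sigma)u_i(\sigma)^2d\sigma+o(1).\tag{16}$$
The increments of $F_i$ are bounded below by $-C$, and (11) gives $\int|u_i'-4b_iu_i|=o(1)$. Variation of constants yields
$$u_i(\tau)=e^{F_i(\tau)-F_i(\sigma)}\big(u_i(\sigma)+o(1)\big)\qquad(\sigma\le\tau\le\tau_1).\tag{17}$$

**Step 2: the bounds (14) remain strict.** For a bulk neuron, (13), (16) and Lemma 7 give $F_i\le C$. By (17) and (15),
$$u_i^2\le C(1+u_i(0)^2),\qquad|b_i|\le|b_i(0)|+C+C\Lambda^{-1/2}u_i(0)^2\le C\sqrt\Lambda .$$
For $i\in H$, (15) gives $|b_i|\le d^{1/10}$. As $|H|\le D$, both averages in (14) are $O(1)$. Integrating $p_i'$ gives $\|p_i-p_i(0)\|\le d^{-3/4}$.

**Step 3: large neurons grow quickly.** Suppose $u_i(\sigma)^2=\ell\ge A\Lambda$. On $[\sigma,\sigma+T(\ell)]$, the first two terms of (16) decrease by at most
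$$4T(\ell)+8\sqrt\Lambda\,K(T(\ell))\le36/\sqrt A\le0.1 .$$
The third term is nondecreasing, so $u_i^2\ge\ell/2$ there. By Lemma 7, the third term then increases by at least $1$ over this interval. Thus $u_i^2$ reaches $2\ell$ within time $T(\ell)$, unless the stage ends first. Summing over dyadic levels shows:
$$\text{once }U\ge A\Lambda,\text{ the stage ends within time }4T(\Lambda)/\sqrt A.\tag{18}$$

**Step 4: some neuron becomes large.** Take $j$ with $b_j(0)\ge0$ and $u_j(0)^2\ge(2-o(1))\Lambda$, from Lemma 6(d). As long as $u_j^2\ge(2-\varepsilon/2)\Lambda$, we can use (12), (16) and the identity $\tau=K(\tau)+\Gamma\int_0^\tau K$ to get
$$F_j(\tau)\ge4\varepsilon\Lambda\int_0^\tau K-o(1).$$
By (17), the lower bound on $u_j^2$ therefore persists. By Lemma 7, $u_j^2$ reaches $A\Lambda$ by time $(C_1-1)T(\Lambda)$, if the stage lasts that long. With (18), this gives $\tau_1<C_1T(\Lambda)$.

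**Step 5: no bulk neuron becomes large.** Every neuron starts with $u_i^2\le4\Lambda$. By (16), (17) and Lemma 7, it needs time at least $c_0T(\Lambda)$ to reach $16\Lambda$, where $c_0>0$ is absolute. So $\tau_1\ge c_0T(\Lambda)$.

Suppose a bulk neuron $i$ has $u_i(\tau_1)^2=A\Lambda$. Lemma 6(c) provides $j$ with $b_j(0)\ge|b_i(0)|/\nu^2$ and $|u_j(0)|\ge(|u_i(0)|+1)/\nu^2$. We claim that
$$\nu|u_j(\nu\tau)|>|u_i(\tau)|\qquad(\tau\le\tau_1).$$
This holds at $\tau=0$. By concavity, $K(\nu\tau)\ge\nu K(\tau)$. So, up to and including the first failure of the claim, (16) gives $F_j(\nu\tau)\ge F_i(\tau)-o(1)$ term by term. Then (17) shows that the claim is still strict at that time, so it never fails.

It follows that $U(\nu\tau_1)\ge A\Lambda$. By (18), $(1-\nu)\tau_1\le4T(\Lambda)/\sqrt A$. This contradicts $\tau_1\ge c_0T(\Lambda)$ when $A$ is large.

Hence $U(\tau_1)=d^{1/10}$. At this time $|\psi|\le2\Lambda^2$, and bulk neurons have $|u_i|,|b_i|\le C\sqrt\Lambda$. Inserting the doubling times of Step 3 into (15) gives $|b_i|\le C\sqrt U$ for $i\in H$.

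#### A.3.2 Second stage: the escaped neurons fit the signal

Continue from $\tau_1$ until $\lambda=1-\delta$ or one of the following bounds is attained:
$$\begin{gathered}
U\le D(Nd)^{2/3};\qquad|b_i|\le D\sqrt U,\quad\|p_i\|\le D\quad(i\in H);\\
|u_i|\le D,\quad|b_i|\le d^{1/50},\quad\|p_i-p_i(0)\|\le d^{-2/3}\quad(i\notin H).
\end{gathered}\tag{19}$$
We show that the stage ends with $\lambda=1-\delta$. Throughout it, $U\ge d^{1/10}$, and the range of $N$ gives
$$\sqrt U/d=O^*(d^{-1/6}),\qquad\sqrt U/N=O^*(d^{-1/3}).\tag{20}$$

**Step 1: the interaction terms are small.** By Lemma 6(a), the bulk contributions to $Q$ and $\zeta$ satisfy $\|Q_{\rm bulk}\|\le d^{1/40}$ and $\|\zeta_{\rm bulk}\|\le d^{-0.4}$. Bounding the contributions of $H$ term by term gives
$$\|Q\|=O^*(\sqrt U),\qquad\|\zeta\|\le d^{-0.4}+O^*(U/N).$$
In the bulk, $R_i=O^*(\sqrt U)$ and $\kappa_i,\rho_i=1+o(1)$. In $H$, $R_i=O(U)$ and $\kappa_i=O^*(1+U/d)$. Since $U$ is nondecreasing, the equation for $\psi$ gives
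$$|\psi|=O^*\big(\sqrt U+U/N+U^2/(Nd)\big)=O^*(\sqrt U).$$
In particular $s=O^*(d^{-1/6})$. Substituting in (11), we find for $i\in H$ that
$$u_i'=4(1-\lambda)b_iu_i+O(d^{-1/25}U),\qquad b_i'=2(1-\lambda)u_i^2+O(d^{-1/25}U).\tag{21}$$

**Step 2: $U$ keeps doubling.** Suppose $U$ first reaches a level $\ell\ge d^{1/10}$ at time $\sigma$, through neuron $i\in H$. Then $(u_i^2)'(\sigma)\ge0$, so (21) gives $b_i(\sigma)\ge-o(\sqrt\ell)$. Consider times with $\tau-\sigma\le1/(\delta\sqrt\ell)$. As long as $U\le2\ell$ and $u_i^2\ge\ell/2$, (21) gives
$$b_i\ge\delta\ell(\tau-\sigma)-o(\sqrt\ell),\qquad(\log|u_i|)'\ge4\delta^2\ell(\tau-\sigma)-o(\sqrt\ell).$$
So $u_i^2$ cannot fall to $\ell/2$, and $U$ reaches $2\ell$ within time $1/(\delta\sqrt\ell)$ unless the stage ends. Summing over dyadic levels,
$$\tau-\tau_1\le Cd^{-1/20},\qquad\int_{\tau_1}^\tau\sqrt U\le C\log d,\qquad\int_{\tau_1}^\tau U\le C\sqrt{U(\tau)} .\tag{22}$$

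**Step 3: the bounds (19) remain strict.** In the bulk, $b_i'=O^*(\sqrt U)$, so $b_i=O^*(1)$ by (22). By (11) and (22), $u_i$ then changes by $o(1)$ and $p_i$ by $O^*(1/d)$.

For $i\in H$, (21) and (22) give
$$-Cd^{1/20}-Cd^{-1/25}\sqrt U\ \le\ b_i\ \le\ C\sqrt U .\tag{23}$$
Write $\zeta=\zeta_H+\zeta_{\rm bulk}$. By (11),
$$\Big(\sum_{i\in H}\|p_i\|^2\Big)'\le O^*(U/d)-\frac{8N}d\,\zeta_H^\top\zeta\le O^*(U/d)+\frac{2N}d\|\zeta_{\rm bulk}\|^2 .$$
By (20) and (22), the right side integrates to $o(1)$. Hence $\|p_i\|^2\le2D$ on $H$.

Finally, suppose that $U$ reaches $D(Nd)^{2/3}$ through neuron $i$. By (5), $2b_i^2\ge u_i^2-2d$. Together with (23), this gives $b_i\ge\sqrt U/2$. Therefore
$$Nd\,\lambda=\sum_jb_ju_j^2\ge\big(\tfrac12-CDd^{-1/25}\big)U^{3/2}-O^*(N)>Nd,$$
contradicting $\lambda\le1-\delta$. The stage thus ends with $\lambda=1-\delta$, at a time $\tau=O(1)$.

#### A.3.3 Pruning

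In the second stage, $\|\zeta\|/\sqrt d=O^*(d^{-1/6})$ and $\|Q\|_F/d\le d^{1/40-1/2}+O^*(\sqrt U/N)$. So
$$\mathcal L=\tfrac12s^2+(1-\lambda)^2+2\|\zeta\|^2/d+\|Q\|_F^2/d^2=(1-\lambda)^2+o(1).$$
At the end of this stage the loss is $\delta^2+o(1)<\delta$. In the first stage it is at least $1-o(1)$. Hence it first equals $\delta$ during the second stage, at a time $t=O(d)$. We work at that time, when $\lambda\ge1-\sqrt\delta$.

The bulk contributes $o(1)$ to $\lambda$, so some $j\in H$ has $b_ju_j^2\ge Nd/(CD)$. By (19), this neuron has $b_j>0$ and $u_j^2\ge d^{4/3}/O^*(1)$. Thus
$$1-\alpha_j^2\le d\|p_j\|^2/u_j^2\le d^{-1/4}.$$

Next, $\operatorname{avg}(b_i\|p_i\|^2)=s-1-\lambda\le-1$, and $H$ contributes $o(1)$ to this average. So the set $B$ of bulk neurons with $b_i<0$ has at least $Nd^{-1/50}/2$ elements. By Lemma 6(a) and (19), the matrix $\Sigma=|B|^{-1}\sum_{i\in B}v_iv_i^\top$ has $\|\Sigma\|\le d^{-0.9}$. Its trace is $1$, so $\|\Sigma\|_F^2\le d^{-0.9}$.

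Consider the convex combination
$$\bar f=\frac13\phi_j+\frac2{3|B|}\sum_{i\in B}\phi_i .$$
Its matrix is $v_jv_j^\top-2\Sigma$, which has trace $-1$. By (3), $\mathcal L[\bar f]\le4(1-\alpha_j^2)+8\|\Sigma\|_F^2\le5d^{-1/4}$. Lemma 8 completes the proof. ∎

### A.4 Proof of Theorem 4

Let $n=|S|$, and write $X=-\sum_{i\in S}\mu_iv_iv_i^\top$, so that $s=1-\sum_{i\in S}\mu_i$. Add an index $0$ with $v_0=e$ and $\mu_0=1$, and extend $\Delta$ accordingly. By Lemma 5, initially $|\Delta_{ij}|\le r_0:=4\sqrt{\log d/d}$, and $nr_0=o(1)$.

Consider the maximal interval on which all $b_i\le0$ and all $|\Delta_{ij}|\le2r_0$. There $\lambda\le0$, so $\mathcal L\ge1$ by (3). We show that this interval does not end.

**Step 1: the directions stay nearly orthogonal.** Weight decay does not change $v_i$. For any learning rates,
$$\dot v_i=-\omega_i\sum_{l\ne i}\mu_l\Delta_{il}(v_l-\Delta_{il}v_i),\qquad\text{with }\omega_i(t)\ge0\text{ and }\omega_0=0 .$$
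Put $c_{ij}=\omega_i\mu_j+\omega_j\mu_i$. Then
$$\frac d{dt}|\Delta_{ij}|\le-\tfrac12c_{ij}|\Delta_{ij}|+4r_0\sum_{l\ne i,j}\big(c_{il}|\Delta_{il}|+c_{jl}|\Delta_{jl}|\big).$$
With $J=\max_{i\neq j}\int_0^tc_{ij}|\Delta_{ij}|$, integration gives
$$|\Delta_{ij}(t)|+\tfrac12\int_0^tc_{ij}|\Delta_{ij}|\le r_0+8nr_0J .$$
Hence $J\le4r_0$ and $|\Delta_{ij}|\le(1+o(1))r_0$.

**Step 2: the mean stays underfitted.** We have
$$-v_i^\top Gv_i=s-2\mu_i-2\sum_{l\ne i}\mu_l\Delta_{il}^2 .\tag{24}$$
The gradient terms of both layers change $\mu_i$ by a nonnegative multiple of (24), and weight decay can only decrease $\mu_i$. So $\mu_i$ increases only when $2\mu_i<s$.

In case (a), put $s_P=1-\sum_{i\in P}\mu_i\ge s$ for $P\subseteq S$. Whenever $\dot s_P<0$, some $i\in P$ has $2\mu_i<s_P$, and so $s_P>\frac23s_{P\setminus\{i\}}$. Since $s_P(0)=1$, induction on $|P|$ gives $s_P\ge(2/3)^{|P|}$. Hence $s\ge d^{-1/2}$.

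In case (b), rescale $w$, $b$ and time so that (4) and (5) hold with $1/d$ replaced by some $\eta>0$, and $\rho_i(0)=1+o(1)$. Then $\rho_i=\rho_i(0)+2\eta b_i^2$ and
$$\dot s\ge-\operatorname{avg}\big(\theta_i(s-2\mu_i)\big),\qquad\theta_i=\kappa_i\rho_i\in[\rho_i^2,3\rho_i^2].$$
If $\rho_i>2\rho_j$, then $|b_i|>|b_j|$ and $\mu_i>\mu_j$. So $\mu_i\le\mu_j$ implies $\theta_i\le12\theta_j$. Apply Chebyshev's sum inequality to $\mu_j$ and $\max\{\theta_i:\mu_i\le\mu_j\}\in[\theta_j,12\theta_j]$. This gives
$$\operatorname{avg}(\theta_i\mu_i)\ge\operatorname{avg}(\theta_i)\,\frac{1-s}{12n}.$$
Therefore $\dot s\ge0$ whenever $s\le1/(6n+1)$, and again $s\ge d^{-1/2}$.

**Step 3: no output weight becomes positive.** When $b_i=0$, the quantity (24) is at least $d^{-1/2}-16r_0^2>0$. By continuity, the gradient term of $\dot b_i$ is nonpositive near such a time. So $b_i$ cannot cross zero, and the interval does not end. ∎

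## B Technical Lemmas

We use standard Gaussian and $\chi^2$ tail bounds, and the following fact (Vershynin, 2012, Corollary 5.35). With probability at least $1-2e^{-q^2/2}$, the singular values of a $d\times n$ standard Gaussian matrix lie within $\sqrt n+q$ of $\sqrt d$.

**Lemma 5.** *Let $N\le d^2$. With high probability, at initialization, $\rho_i=1+O(d^{-0.49})$, $|b_i|\le3\sqrt{\log d}$, and $|\alpha_i|,|\Delta_{ij}|\le4\sqrt{\log d/d}$ for all $i,j$. Moreover, uniformly over the sets $S$ of Theorem 1,*
$$\|\Delta_S\|+\|\alpha_S\|_2=o(1),\qquad(|S|+2)\|\alpha_S\|_\infty^2\le1-\varepsilon/2 .$$

*Proof.* The first claims follow from union bounds. In both cases of Theorem 1 there are $e^{o(d)}$ sets, each of size $o(d)$. The singular value bound and the $\chi^2$ bound for $\sum_{i\in S}(e^\top a_i)^2$ therefore hold for all of them at once, with deviations $o(\sqrt d)$ and $o(d)$. The last claim follows from $|S|=o(n^*)$ in the second case. In the first case it follows from $\max_{i\le N}\alpha_i^2\le(2+o(1))\log d/d$, valid for $N\le d$. ∎

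**Lemma 6.** *In the setting of Appendix A.3, fix $\nu\in(0,1)$. With high probability, the following hold at initialization.*

*(a) $\|\sum_jp_jp_j^\top\|\le C(1+N/d)$. For every $i$, $\|p_i\|^2=1+O(d^{-0.49})$ and $N^{-1}\sum_{j\ne i}d^2(p_i^\top p_j)^4\le4$.*

*(b) $|u_i|,|\xi_i|\le2\sqrt\Lambda$ for every $i$, $\operatorname{avg}(u_i^4+\xi_i^2)\le5$, $\operatorname{avg}b_i=o(1)$, and $\mathcal L\le2$.*

*(c) $|H|\le\Lambda N^{1-\nu^6}$. For each $i\notin H$, some $j$ has $\xi_j\ge|\xi_i|/\nu^2$ and $|u_j|\ge(|u_i|+1)/\nu^2$.*

*(d) Some $j$ has $\xi_j\ge0$ and $u_j^2\ge(2-o(1))\Lambda$.*

*Proof.* The first two claims of (a) are the singular value and $\chi^2$ bounds. Given $p_i$, the terms $d^2(p_i^\top p_j)^4$ are independent, with mean $3\|p_i\|^4$ and bounded moments. The fourth-moment inequality bounds the failure probability for each $i$ by $O(N^{-2})$.

The pairs $(u_i,\xi_i)$ are independent standard Gaussian vectors in the plane. This gives (d) and the first three claims of (b). Also $\|X\|_F\le\sqrt d\,\|X\|=o(1)$ and $s=1+o(1)$, so $\mathcal L=3/2+o(1)$.

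For (c), $\mathbb E|H|=N^{1-\nu^6}$, so Markov's inequality applies. Given $i\notin H$, the required region for $(u_j,\xi_j)$ contains a unit square within distance $\nu\sqrt{2\Lambda}+O(1)$ of the origin. It therefore has probability at least $N^{-\nu^2-o(1)}$. It is missed by all $j\ne i$ with probability at most $\exp(-N^{1-\nu^2-o(1)})$, and a union bound over $i$ finishes the proof. ∎

**Lemma 7.** *For $\ell,q>0$,*
$$K(qT(\ell))\le\frac{q+\sqrt q}{\sqrt\ell},\qquad\frac{\min(q,q^2)}4\le\ell\int_0^{qT(\ell)}K\le4(q+q^2).$$

*Proof.* The function $K$ is increasing and concave, with $\frac12\min(\tau,1/\Gamma)\le K(\tau)\le\min(\tau,1/\Gamma)$. The first bound follows from $\min(q\Gamma/\ell,1/\Gamma)\le\sqrt{q/\ell}$. For the others, use $\tau K(\tau)/2\le\int_0^\tau K\le\tau K(\tau)$, and note that $T(\ell)$ lies between $\max(\Gamma/\ell,\ell^{-1/2})$ and twice that value. ∎

**Lemma 8.** *If $\bar f$ is a convex combination of the $\phi_i$, then rule (2) gives $\mathcal L[f_k]\le14/k+28\,\mathcal L[\bar f]$.*

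*Proof.* Let $E_k=k\|f_k-y\|$ and $q=\|\bar f-y\|$. The greedy choice is at least as good as a random neuron with mean $\bar f$. Since $\|\phi_i\|^2\le27$, this gives $E_{k+1}^2\le(E_k+q)^2+27$. By induction from $E_0=0$, we have $E_k\le kq+\sqrt{27k}$. Hence
$$2\mathcal L[f_k]\le\big(q+\sqrt{27/k}\big)^2\le28q^2+28/k .$$
Since $q^2=2\mathcal L[\bar f]$, the claim follows. ∎
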